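# Manipulating Voter Perceptions When Opinions Are Few: A Dichotomy over $l_p$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Misinformation can change an election by shifting where voters believe a candidate stands. Wu et al. [2022] studied this attack in a spatial model with real-valued issues. For a constant number of distinct voter opinions, they gave polynomial-time algorithms under $l_2$ and $l_\infty$ and left the other $l_p$ norms open. We settle this question for destructive control. Under $l_1$, both destructive and constructive control are in P for arbitrary scoring rules. For every fixed rational $p>1$ other than $2$, destructive control is NP-hard with just two candidates and three voters. However, for fixed integer $p$ and a constant number of opinions, the least budget for destructive control has a fully polynomial-time approximation scheme that always achieves the desired outcome. Under the same restrictions, the least budget for constructive control with two candidates can be computed to additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$. Exact constructive control under $l_3$ is at least as hard as the square-root sum problem.

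## 1 Introduction

Voters judge candidates by the positions they believe them to hold, which gives outside parties a reason to distort those beliefs. Wu et al. [2022] formalized this threat as *Real Value Perception Manipulation* (RVPM). Voters and candidates are points in a space of issues, and voters rank candidates by $l_p$ distance. An adversary moves the perceived position of one candidate by a bounded amount, aiming to make that candidate win (*constructive control*) or lose (*destructive control*).

Their central finding links the difficulty of the attack to diversity of opinion. RVPM is NP-hard in general, but it is polynomial-time solvable for arbitrary scoring rules once the voters hold a constant number of distinct opinions. For real-valued issues, however, they prove tractability only under $l_2$ and $l_\infty$. They leave the remaining norms open, as well as the general complexity under $l_1$.

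We show that, unless P = NP, their tractability theorem for destructive control extends to exactly one more rational exponent, $p=1$. Under $l_1$, both forms of control are in P for a constant number of opinions, while destructive control is NP-complete without this restriction. For every fixed rational $p>1$ other than $2$, destructive control is NP-hard with three voters under majority voting and with two voters under Borda. For integer $p$, neither number of voters can be lowered unless P = NP.

We then ask how much protection this hardness offers when $p$ is a fixed integer and the number of opinions is constant. For destructive control under arbitrary scoring rules, we give a fully polynomial-time approximation scheme (FPTAS) for the least budget. Only the budget is approximated: the target really loses. For constructive control with two candidates, the least budget can be found to exponentially small additive error. With more candidates, we find an attack unless the set of attacks has exponentially small volume. We do not obtain an exact constructive algorithm for $p\ge3$, and we show that one for $p=3$ would put the square-root sum problem in P.

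Thus, for integer $p$, *whether few opinions make optimal destructive attacks easy depends on the norm, but they always make nearly optimal ones easy*.

**Related Work.** Election control goes back to Bartholdi et al. [1992], and its destructive form to Hemaspaandra et al. [2007]. In spatial models, Lu et al. [2019] let the adversary select issues, and Estornell et al. [2020] let it reweight them. The closest work is that of Wu et al. [2022], whose model and enumeration of rankings we use. Their Euclidean algorithms build on Crama et al. [1995] and Crama and Ibaraki [1997].

Cleveland et al. [2025] study the placement of a new candidate with no budget constraint. They prove NP-hardness against one opponent for $1<p<\infty$, using an unbounded number of voters, and give exact algorithms for a constant number of issues. We instead bound the number of opinions and leave the number of issues free. Barceló et al. [2025] find a dependence on the norm for counterfactual explanations of nearest-neighbor classifiers. In their problem, both distances in each comparison depend on the moving point.

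Our main reduction uses the scalar inequality behind Hanner's inequality [Hanner, 1956], in the form given by Ball et al. [1994]. Hendrickx and Olshevsky [2010] used the equality case of a related inequality to force discrete choices when proving hardness of matrix $p$-norms. Our FPTAS uses rounded dynamic programming [Ibarra and Kim, 1975] and barycentric spanners [Awerbuch and Kleinberg, 2008].

## 2 Preliminaries

An election has candidates $c_1,\dots,c_n\in\mathbb Q^d$, with $n\ge2$, and a list of voters in $\mathbb Q^d$. The distinct voter positions $v_1,\dots,v_k$ are called *opinions*. The exponent $p$ is fixed, and $\|\cdot\|$ denotes the $l_p$ norm. Voters rank candidates by increasing distance, and initially there are no ties in these rankings. Rank $t$ earns $f(t)$ points, where the non-increasing *scoring rule* $f:[n]\to\mathbb Q$ is part of the input. Borda has $f(t)=n-t$, and majority voting is its two-candidate case.

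The target is $c_1$, which we translate to the origin. The adversary replaces it by a point $x\in\mathbb R^d$. As in Wu et al. [2022], any resulting ties in distances or total scores are resolved in the adversary's favor. We call $x$ *successful* if the target then wins (constructive control) or loses (destructive control).

**Definition 2.1 (RVPM).** Given an election and a rational budget $\epsilon>0$, is there a successful $x$ with $\|x\|\le\epsilon$?

We write $\mathrm{OPT}$ for the least norm of a successful point and $L$ for the input length. Running times count bit operations. Our algorithms start from the following reduction to geometry.

**Lemma 1** (Wu et al. [2022]). *For fixed integers $p,k\ge1$, one can list in polynomial time at most $n^k$ vectors $(R_1,\dots,R_k)$, called scenarios, such that $x$ is successful iff, for some scenario,*

$$\|x-v_j\|\le R_j\quad\text{for all } j\in[k]\qquad\text{(constructive)},\tag{1}$$

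$$\|x-v_j\|\ge R_j\quad\text{for all } j\in[k]\qquad\text{(destructive)}.\tag{2}$$

*Each $R_j$ is the distance from $v_j$ to a rival, or $\infty$ in (1), or $0$ in (2). In particular, finite values of $R_j^p$ are rational.*

*Proof.* Let $D_{j,1}<\dots<D_{j,n-1}$ be the distances from $v_j$ to the rivals, and put $D_{j,0}=0$ and $D_{j,n}=\infty$. The target's ranks $(t_1,\dots,t_k)$ determine all scores. For each rank vector giving the desired outcome, list $R_j=D_{j,t_j}$ in the constructive case and $R_j=D_{j,t_j-1}$ in the destructive case. Then (1) says that each rank is at most $t_j$, and (2) says that each is at least $t_j$. This suffices, because moving the target up a ranking neither lowers its score nor raises a rival's. ∎

We also use two standard results.

**Fact A** [Basu et al., 1996]. Consider a system of polynomial inequalities with rational coefficients in which the number of variables, the number of inequalities and the degrees are bounded by constants. In polynomial time one can decide whether it has a real solution and, if so, compute one with algebraic coordinates.

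**Fact B** [Grötschel et al., 1988, Section 3.2]. Let $K$ be a closed convex subset of a given ball. Suppose a polynomial-time routine either confirms that a given rational point is in $K$ or separates it from $K$ by a hyperplane. In time polynomial in the input length and $\log(1/\delta)$, the ellipsoid method finds a rational point of $K$ or certifies that $K$ has volume at most $\delta$.

## 3 Hardness Results

### 3.1 Destructive Control

We first show that a very small electorate can encode the following NP-complete problem [Garey and Johnson, 1979].

**Definition 3.1 (Partition).** Given positive integers $a_1,\dots,a_N$ with sum $A$, does some subset of them sum to $A/2$?

**Theorem 1.** *For every fixed rational $p>1$ with $p\ne2$, destructive RVPM is NP-hard*

*(a) with two candidates, three voters and majority voting, and*

*(b) with three candidates, two voters and the Borda rule.*

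The idea is to leave the adversary exactly two economical choices on each issue. Let $(s_0,s_1)=(-\frac13,\frac13)$ if $p>2$, and $(s_0,s_1)=(\frac12,2)$ if $p<2$. The next lemma is proved in Supplement A.1. Throughout this reduction, constants depend only on $p$.

**Lemma 2.** *There are positive constants $\mu_1,\mu_2,\nu,\xi$ with $\mu_1+\mu_2<1$ such that*
$$G(t)=|t|^p+\nu-\mu_1|t-1|^p-\mu_2|t+1|^p$$
*vanishes at $s_0$ and $s_1$, and $G(t)\ge\xi\min\{1,(t-s_0)^2,(t-s_1)^2\}$ for all real $t$.*

Let $S$ be uniformly distributed on $\{s_0,s_1\}$, and define positive numbers $r_0,r_1,r_2$ by
$$r_0^p=\mathbb E|S|^p,\qquad r_1^p=\mathbb E|S-1|^p,\qquad r_2^p=\mathbb E|S+1|^p.$$
No two of $S$, $S-1$, $S+1$ and $1$ are proportional, so Minkowski's inequality is strict and gives
$$r_0<1+\min\{r_1,r_2\},\qquad |r_1-r_2|<2<r_1+r_2.\tag{3}$$
Moreover, $r_1=r_2>1$ if $p>2$, and $r_1<1<r_2$ if $p<2$.

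Given a Partition instance, use issues $0,1,\dots,N$. Define a unit vector $u$ by $u_0=0$ and $u_i=(a_i/A)^{1/p}$. For any point $x$, write $t_i=x_i/u_i$ for $i\ge1$. Since $\mathbb E\,G(S)=0$, expanding the norms gives

$$\begin{aligned}&(1-\mu_1-\mu_2)|x_0|^p+\sum_{i=1}^N\frac{a_i}{A}G(t_i)\\&\quad=(\|x\|^p-r_0^p)+\mu_1(r_1^p-\|x-u\|^p)+\mu_2(r_2^p-\|x+u\|^p).\end{aligned}\tag{4}$$

**Lemma 3.** *Let $\eta=\kappa/A^3$, where $\kappa>0$ is a sufficiently small constant. If some $x$ satisfies $\|x\|\le r_0+\eta$, $\|x-u\|\ge r_1-\eta$ and $\|x+u\|\ge r_2-\eta$, then the Partition instance has a solution.*

*Proof.* Implied constants below do not depend on $\kappa$. Each of the three terms on the right of (4) is at most $O(\eta)$, and every term on the left is nonnegative. Hence all terms are $O(\eta)$ in absolute value. In particular, $|x_0|^p=O(\eta)$ and $G(t_i)=O(A\eta)=O(\kappa/A^2)$.

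By Lemma 2, each $t_i$ is within $O(\sqrt\kappa/A)$ of $s_0$ or $s_1$. Let $\theta$ be the sum of $a_i/A$ over the indices with $t_i$ near $s_1$. Then
$$\|x-u\|^p-r_1^p=(\theta-\tfrac12)\big(|s_1-1|^p-|s_0-1|^p\big)+O(\sqrt\kappa/A).$$
The left side is $O(\eta)$ and $|s_1-1|\ne|s_0-1|$, so $|\theta-\frac12|=O(\sqrt\kappa/A)$. But $\theta-\frac12$ is an integer multiple of $1/(2A)$, so it is zero when $\kappa$ is small. ∎

*Proof of Theorem 1.* We build elections with real coordinates and then round them. Call $x$ *admissible* if $\|x\|\le r_0+\eta$.

For (a), choose constants $\tau$ and $h>0$ with
$$|\tau-1|^p+h^p=r_1^p,\qquad|\tau+1|^p+h^p=r_2^p.$$
To see that they exist, follow the upper half of the planar $l_p$ circle of radius $r_1$ about $(1,0)$. By (3), the distance to $(-1,0)$ passes from $|2-r_1|<r_2$ to $2+r_1>r_2$. Since $p$ is rational, the system is semialgebraic over the real algebraic numbers, so we may take $\tau$ and $h$ algebraic.

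Place voters at $u$, $-u$ and $0$, and the rival at $z=\tau u+he_0$, where $e_0$ is the unit vector of issue $0$. Then $\|z-u\|=r_1$ and $\|z+u\|=r_2$. Applying (4) to $z$ gives $\|z\|^p\ge r_0^p+(1-\mu_1-\mu_2)h^p$. For small $\kappa$, the voter at $0$ therefore prefers every admissible point to $z$.

For (b), place voters at $u$ and $-u$, and rivals at $(1+r_1)u$ and $-(1+r_2)u$. The rivals are at distances $r_1$ and $2+r_2$ from $u$, and at distances $2+r_1$ and $r_2$ from $-u$. An admissible point is within $1+r_0+\eta$ of both voters. By (3), for small $\kappa$ each voter ranks the rival on the opposite side last. If either voter ranks the target first, it scores at least $3$ and each rival scores at most $2$. Otherwise all candidates score $2$, and the target loses the tie.

In both elections, an admissible point is thus successful iff each of the voters $u$ and $-u$ finds it at least as distant as her nearest rival. Those rivals are at distances $r_1$ and $r_2$. Since $r_1\ne1<r_2$, the initial rankings have no ties and the target initially wins.

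Now choose a rational $\epsilon\in[r_0+\eta/2,\,r_0+\eta]$, and move each voter and rival by at most $\zeta=\eta^{p+1}$ to a rational point. This needs $O(\log A)$ bits per coordinate and takes polynomial time. The strict distance comparisons above have constant margins, so they survive for small $\kappa$.

In the rounded election, a successful admissible point satisfies $\|x-u\|\ge r_1-3\zeta$ and $\|x+u\|\ge r_2-3\zeta$. Since $3\zeta\le\eta$, Lemma 3 yields a partition.

Conversely, given a partition, set $x_i=s_0u_i$ on one part, $x_i=s_1u_i$ on the other, and $x_0=\eta/2$. Then $\|x\|\le r_0+\eta/2\le\epsilon$, and
$$\|x-u\|^p=r_1^p+(\eta/2)^p,\qquad\|x+u\|^p=r_2^p+(\eta/2)^p.$$
These distances exceed $r_1$ and $r_2$ by $\Omega(\eta^p)$, which is more than $3\zeta$ for small $\kappa$. Hence $x$ is successful in the rounded election. ∎

For integer $p$, the numbers of voters in Theorem 1 are the smallest possible unless P = NP. With one opinion, each scenario has a single constraint. With two opinions and majority voting, the target loses iff it loses a group containing at least half of the voters, which is again a single constraint. A constraint $\|x-v\|\ge R$ can be met within budget iff $\|v\|+\epsilon\ge R$, and Fact A decides this.

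Under $l_1$, we obtain hardness when the number of opinions is allowed to grow. The proof is in Supplement A.2.

**Theorem 2.** *Under $l_1$, destructive RVPM with two candidates and majority voting is NP-complete. It is also W[1]-hard when parameterized by the number of voters.*

### 3.2 Constructive Control

The constraints (1) are convex, but deciding them exactly meets an arithmetic obstacle.

**Definition 3.2 (Sqrt-Sum).** Given positive integers $a_1,\dots,a_N$ and $T$ in binary, is $\sum_i\sqrt{a_i}\ge T$?

Whether Sqrt-Sum is in P is a long-standing open problem [Allender et al., 2009]. We prove the following in Supplement A.3.

**Theorem 3.** *Sqrt-Sum reduces in polynomial time to constructive RVPM under $l_3$ with two candidates, majority voting, and four voters holding three opinions.*

## 4 Constant Number of Opinions

We now turn to algorithms. The numbers of candidates, voters and issues are unrestricted unless stated otherwise.

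### 4.1 The $l_1$ Norm

Under $l_1$, a destructive attack never needs to alter more issues than there are opinions.

**Theorem 4.** *Under $l_1$, for constant $k$ and arbitrary scoring rules, both constructive and destructive RVPM are in P.*

*Proof.* Fix a scenario. Minimizing $\|x\|_1$ subject to (1) is a linear program, which settles the constructive case.

Suppose $x$ satisfies (2). Choose $\sigma_j\in\{-1,1\}^d$ with $\langle\sigma_j,x-v_j\rangle=\|x-v_j\|_1$, and consider the linear program
$$\min\sum_i(y_i^++y_i^-)\quad\text{s.t.}\quad\langle\sigma_j,\,y^+-y^--v_j\rangle\ge R_j\ \ (j\in[k]),\qquad y^+,y^-\ge0.$$
The positive and negative parts of $x$ give a feasible solution of value $\|x\|_1$. There are only $k$ constraints besides nonnegativity, so a basic optimal solution has at most $k$ nonzero variables. The point $y=y^+-y^-$ has $\|y\|_1\le\|x\|_1$, and it satisfies (2) because $\|y-v_j\|_1\ge\langle\sigma_j,y-v_j\rangle$.

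It therefore suffices to try each set of at most $k$ issues, setting all other coordinates to zero. On each chosen issue $i$, the values $0,v_{1,i},\dots,v_{k,i}$ cut the line into at most $k+2$ intervals. Once an interval is selected for every chosen issue, the budget constraint and (2) are linear. We solve at most $(d+1)^k(k+2)^k$ linear programs per scenario. ∎

Wu et al. [2022, Section 4.3] prove the same statement for $l_2$ and $l_\infty$. Together with Theorem 1(b), this gives the dichotomy.

**Corollary 1.** *Assume P ≠ NP. Fix $k\ge2$, and let $p\ge1$ be rational or $\infty$. Destructive RVPM with at most $k$ opinions and arbitrary scoring rules is in P iff $p\in\{1,2,\infty\}$.*

### 4.2 Constructive Control

For larger integer exponents, convexity lets us work to very high precision.

**Theorem 5.** *Fix integers $p\ge2$ and $k\ge1$. For constructive control and $0<\delta<1$, the following can be done in time polynomial in $L$ and $\log(1/\delta)$.*

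*(a) For arbitrary scoring rules, find a successful $x$ with $\|x\|\le\epsilon$, or certify that the set of such points has volume at most $\delta$.*

*(b) For two candidates, find a successful $x$ with $\|x\|\le\mathrm{OPT}+\delta$.*

*Proof.* We may assume that $1/\delta$ is an integer.

(a) In each scenario, (1) and the budget define a closed convex set. The $p$-th powers of the constraints can be evaluated exactly at a rational point, and the gradient of a violated one gives a rational separating hyperplane. Apply Fact B to each scenario with volume bound $\delta/n^k$.

(b) We first show how, given a rational $\epsilon\ge0$, to find a successful point of norm at most $\epsilon+\delta$ whenever $\mathrm{OPT}\le\epsilon$. The point $c_2$ is successful and satisfies (1) in every scenario. If $\|c_2\|\le\epsilon+\delta$, return it.

Otherwise, let $x$ satisfy (1) with $\|x\|\le\epsilon$, so that $\|x-c_2\|>\delta$. Let $x'$ be the point at distance $\delta$ from $x$ on the segment to $c_2$, and put $y=(x+x')/2$. By convexity, $x'$ satisfies (1). The inequality of Clarkson [1936] for $p\ge2$,
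$$\Big\|\frac{a+b}2\Big\|^p+\Big\|\frac{a-b}2\Big\|^p\le\frac{\|a\|^p+\|b\|^p}{2},$$
gives $\|y-v_j\|^p\le R_j^p-(\delta/2)^p$ for every finite $R_j$. By the mean value theorem, $\|y-v_j\|\le R_j-\rho$, where
$$\rho=\frac{(\delta/2)^p}{p\,(1+\max_j\|c_2-v_j\|^p)}\le\frac\delta2.$$
Thus all points within $\rho$ of $y$ are successful and have norm at most $\epsilon+\delta$. They include a cube of side $2\rho/d$. Part (a), with budget $\epsilon+\delta$ and volume bound $(\rho/d)^d$, must therefore return a point.

A failure of this procedure certifies $\mathrm{OPT}>\epsilon$. Bisecting $[0,\|c_2\|_1]$ down to length $\delta$ yields a successful point of norm at most $\mathrm{OPT}+2\delta$. Finally, replace $\delta$ by $\delta/2$. ∎

### 4.3 Destructive Control

For $p\ge3$, Theorem 5(b) has no destructive analogue unless P = NP. Indeed, the elections in Theorem 1 have $\mathrm{OPT}\le r_0+\eta/2$ or $\mathrm{OPT}>r_0+\eta$ according to the answer, and $\log(1/\eta)=O(\log A)$. Polynomial dependence on $1/\delta$ is achievable, however.

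**Theorem 6.** *Fix integers $p\ge2$ and $k\ge1$. For destructive control under arbitrary scoring rules and $0<\delta\le1$, a successful point $x$ with algebraic coordinates and $\|x\|\le(1+\delta)\mathrm{OPT}$ can be found in time polynomial in $L$ and $1/\delta$.*

Simply rounding to a grid does not prove this. The constraints (2) must hold exactly, and voters may be exponentially far away relative to the budget. We split each constraint into a linear and a nonlinear part. A little extra budget buys enough slack to round the nonlinear parts, and a few reserved issues restore the linear parts exactly.

Write $g(t)=|t|^p$ and $C=p^23^{p-1}$. For $v\in\mathbb R$, let
$$\omega(v)=(1+|v|)^{p-2},\qquad Q_v(t)=g(t-v)-g(-v)-g'(-v)\,t.$$
The next lemma, proved in Supplement A.4, shows that $\omega$ governs both the rounding error and the available slack.

**Lemma 4.** *(i) $Q_v$ is $C\omega(v)$-Lipschitz on $[-3,3]$.*

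*(ii) If $|t|\le1$ and $0<|h|=\gamma\le1$, then*
$$g(t+h-v)-g(t-v)-g'(t-v)h\ \ge\ (\gamma/32)^p\,\omega(v).$$

**Lemma 5.** *Let $x$ satisfy (2) with $\|x\|\le1$, and let $0<\gamma\le1$. There are a set $E\subseteq[d]$ with $|E|\le k$ and a point $y$ with $\|y-x\|_\infty\le\gamma$ such that*
$$\|y-v_j\|^p\ge R_j^p+(\gamma/32)^p\sum_{i\notin E}\omega(v_{j,i})\qquad\text{for all }j\in[k].$$

*Proof.* Consider the polytope of all $h\in[-\gamma,\gamma]^d$ with $\sum_ig'(x_i-v_{j,i})h_i=0$ for every $j$. It contains $0$, so it has a vertex $h$. Since there are only $k$ equations, $E=\{i:|h_i|<\gamma\}$ has at most $k$ elements.

Put $y=x+h$ and expand $\|y-v_j\|^p$ about $x$, coordinate by coordinate. The first-order terms sum to zero. The remainders on $E$ are nonnegative by convexity, and Lemma 4(ii) bounds those outside $E$. ∎

**Lemma 6.** *Given a scenario, a rational $\epsilon>0$ and a positive integer $1/\delta$, one can find a solution of (2) of norm at most $(1+\delta)\epsilon$, or certify that none has norm at most $\epsilon$. The time is polynomial in the input length and $1/\delta$.*

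*Proof.* Rescale so that $\epsilon=1$. Suppose all but at most $2k$ coordinates are fixed to rational values. We can then search exactly for a completion that satisfies (2) and has norm at most $1+\delta$: branch on the signs inside the constantly many remaining absolute values, and apply Fact A. This settles the case $d\le2k$, so assume $d>2k$. Set
$$\gamma=\frac{\delta}{2d},\qquad\sigma=\Big(\frac\gamma{32}\Big)^p,\qquad\rho=\frac{\sigma}{2C},\qquad\eta=\frac{\rho}{2Cd}.$$
Let $\mathbf a_i=(g'(-v_{j,i}))_{j\in[k]}\in\mathbb Q^k$. For every point $y$,
$$\|y-v_j\|^p=\|v_j\|^p+\Big(\sum_iy_i\mathbf a_i\Big)_j+\sum_iQ_{v_{j,i}}(y_i).\tag{5}$$

For each $E\subseteq[d]$ with $|E|\le k$, put $W_j=\sum_{i\notin E}\omega(v_{j,i})>0$ and perform three steps.

*Step 1: reserve issues.* Let $r\le k$ be the rank of the matrix with columns $\mathbf a_i$, $i\notin E$. Fix $r$ independent rows. By enumeration, find a set $B$ of $r$ columns maximizing the absolute determinant on these rows, with $B=\emptyset$ if $r=0$. By Cramer's rule,
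$$\mathbf a_i=\sum_{b\in B}\lambda_{b,i}\,\mathbf a_b\quad\text{with }|\lambda_{b,i}|\le1\qquad\text{for all }i\notin E.$$
Let $I=[d]\setminus(E\cup B)$.

*Step 2: discretize the other issues.* For $i\in I$ and $z\in\mathbb R^I$, define
$$\Phi_i(t)=\Big((\lambda_{b,i}\,t)_{b\in B},\ \big(Q_{v_{j,i}}(t)/W_j\big)_{j\in[k]}\Big),\qquad\Phi(z)=\sum_{i\in I}\Phi_i(z_i).$$
Every component of $\Phi_i$ vanishes at $0$ and, by Lemma 4(i), is $C$-Lipschitz on $[-3,3]$.

Give each grid vector $z\in(\eta\mathbb Z\cap[-2,2])^I$ the *label* $\sum_i\lfloor\Phi_i(z_i)/\eta\rfloor$, with floors taken componentwise. Labels and their partial sums are integer vectors with at most $2k$ entries, each of absolute value at most $d(2C/\eta+1)$. There are $(d/\delta)^{O(pk)}$ such vectors. Process the issues in $I$ one at a time, keeping for each partial label an assignment that minimizes $\sum_i|z_i|^p$. This stores a grid vector of least norm for every attainable label.

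*Step 3: complete.* For each stored $z$, search exactly for a completion on $E\cup B$, as above. Return any completion found.

The running time is polynomial, and any returned point is valid. It remains to show that a point is returned if some $x$ satisfies (2) with $\|x\|\le1$.

Take $E$ and $y$ from Lemma 5. Then $\|y\|_\infty\le2$, $\|y\|\le1+d\gamma$, and $\|y-v_j\|^p\ge R_j^p+\sigma W_j$. Round the restriction $y_I$ toward zero onto the grid, and let $z$ be the stored vector with the same label. Then
$$\|z\|\le\|y_I\|,\qquad\|\Phi(z)-\Phi(y_I)\|_\infty\le d\eta+Cd\eta\le\rho.\tag{6}$$
Define $y'$ to equal $y$ on $E$ and $z$ on $I$, and put
$$y'_b=y_b+\sum_{i\in I}\lambda_{b,i}(y_i-z_i)\qquad(b\in B).$$
By (6), $|y'_b-y_b|\le\rho$, so $|y'_b|\le3$.

By construction, $\sum_iy'_i\mathbf a_i=\sum_iy_i\mathbf a_i$, so the linear part of (5) is unchanged. The nonlinear part changes by at most $\rho W_j$ on $I$, by (6), and by at most $C\rho W_j$ on $B$, by Lemma 4(i). Since $(1+C)\rho\le\sigma$, the point $y'$ satisfies (2). Finally,
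$$\|y'\|\le\|y\|+k\rho\le1+2d\gamma=1+\delta.$$
Hence $z$ has a valid completion, and Step 3 finds one. ∎

*Proof of Theorem 6.* We may assume that $1/\delta$ is an integer. If the origin is successful, return it. Otherwise every scenario has an index $j$ with $\|v_j\|<R_j$, and each solution of that scenario has norm at least
$$R_j-\|v_j\|\ge\frac{R_j^p-\|v_j\|^p}{p(1+R_j^p)}.$$
Let $\ell$ be the least of these positive rational bounds over all scenarios. It has polynomial length, and $\ell\le\mathrm{OPT}$. Also $\mathrm{OPT}\le2^{\mathrm{poly}(L)}$, since a point that every voter ranks last is successful.

For $\epsilon=\ell,\ \ell(1+\delta),\ \ell(1+\delta)^2,\dots$, run Lemma 6 on all scenarios until a point is returned. This happens at the latest for the first $\epsilon\ge\mathrm{OPT}$, and hence within $\mathrm{poly}(L)/\delta$ rounds. The point has norm at most $(1+\delta)^2\mathrm{OPT}$. Replacing $\delta$ by $\delta/3$ completes the proof. ∎

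## 5 Conclusion

We determined for which norms a constant number of opinions makes destructive perception manipulation tractable. Among rational exponents and $\infty$, these are exactly $l_1$, $l_2$ and $l_\infty$, unless P = NP. For the other integer exponents the hardness offers little protection, since an adversary with slightly more than the least budget can find a successful attack efficiently.

Several questions remain. We have not classified exact constructive control with few opinions for $p\ge3$, and our Sqrt-Sum reduction covers only $p=3$. Our algorithms require integer $p$, since otherwise even comparing two distances involves sums of radicals. Finally, the degree of the polynomial in Theorem 6 grows with $k$, and we do not know whether this is necessary.

# Supplementary Materials

## A Missing Proofs

### A.1 Proof of Lemma 2

For $y\ge0$, let $\psi(y)=(1+y^{1/p})^p+|1-y^{1/p}|^p$. For $y>0$ and $z=y^{-1/p}$,
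$$\psi'(y)=(1+z)^{p-1}+\operatorname{sign}(1-z)\,|1-z|^{p-1}.$$
This expression is continuous in $z$. For $z\ne1$, its derivative in $z$ is $(p-1)\big((1+z)^{p-2}-|1-z|^{p-2}\big)$, which is nonzero and has the sign of $p-2$. Thus $\psi$ is strictly concave if $p>2$ and strictly convex if $p<2$, and $\psi''(3^{-p})\neq0$.

The tangent to $\psi$ at $3^{-p}$ is $\alpha+\beta y$, where
$$\alpha=\frac{4^{p-1}+2^{p-1}}{3^{p-1}}>0,\qquad\beta=4^{p-1}-2^{p-1}>0.$$
Define
$$H(a,b)=\alpha|a|^p+\beta|b|^p-|a+b|^p-|a-b|^p.$$
For $a\neq0$, we have $H(a,b)=|a|^p(\alpha+\beta y-\psi(y))$ with $y=|b/a|^p$. Also $H(0,b)=(\beta-2)|b|^p$, where $\beta-2=(2^{p-1}-2)(2^{p-1}+1)$. Hence $H$ vanishes when $|a|=3|b|$ and has the sign of $p-2$ everywhere else.

If $p>2$, take $G(t)=H(1,t)/\beta$. Then $\mu_1=\mu_2=1/\beta<\frac12$.

If $p<2$, take $G(t)=-2^{-p}H(t+1,t-1)$. Then $\mu_1=2^{-p}\beta$ and $\mu_2=2^{-p}\alpha$, and $H(1,1)<0$ gives $\mu_1+\mu_2<1$.

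In both cases $G$ has the required form, is nonnegative, and vanishes exactly at $s_0$ and $s_1$. Near each zero, $y$ is a smooth function of $t$ with nonzero derivative, so $G''>0$ at that zero. Finally, $G(t)\to\infty$ as $|t|\to\infty$, because $\mu_1+\mu_2<1$. The lower bound follows from Taylor's theorem near the zeros and compactness elsewhere. ∎

### A.2 Proof of Theorem 2

For membership in NP, guess the voters who are lost and their sign vectors, and solve the linear program in the proof of Theorem 4.

For hardness, we reduce from the problem of deciding whether exactly $q$ of the integers $a_1,\dots,a_N$ sum to $T$. This is NP-hard, and it is W[1]-hard with parameter $q$ [Downey and Fellows, 1995]. We may assume $q\ge3$.

Encode a solution as a matrix $X\in\{0,1\}^{q\times N}$ with one $1$ in each row, subject to
$$T\le\sum_{g,i}a_iX_{g,i}\le T,\qquad\sum_i i\,(X_{g,i}-X_{g+1,i})\le-1\quad(1\le g<q).$$
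The entries of $X$ sum to $q$. By adding a large multiple of this equation and scaling, we can write each of these $q+1$ inequalities as $\langle w,X\rangle\le b$, with $b$ and all entries of $w$ in $[0,1]$.

Say that a real matrix $X\ge0$ *passes the test* $(w,b)$ if $\sum_{g,i}\min\{X_{g,i},w_{g,i}\}\le b$. We use the following tests, all with $0\le b\le q/3$:

1. For each row, $w$ equals $q$ on that row and $0$ elsewhere, and $b=1$.
2. All entries of $w$ equal $\frac13$, and $b=q/3$.
3. The $q+1$ pairs $(w,b)$ obtained above.
4. $w=0$ and $b=0$.

A matrix $X\ge0$ with entries summing to $q$ passes all tests iff it encodes a solution. Indeed, the tests of type 1 hold iff every row sums to $1$. On $[0,1]$ we have $\min\{t,\frac13\}\ge t/3$, with equality only at $0$ and $1$. The test of type 2 then holds iff $X$ is binary. On binary matrices, the tests of type 3 are the original inequalities.

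The election has two auxiliary issues followed by $qN$ matrix issues. Put $c_1=0$, $c_2=(q+1,-1,0)$ and $\epsilon=q$, and consider points with $\|x\|_1\le q$.

Create one voter at $v=(-1,\dots,-1)$. Here $\|v-c_2\|_1=\|v\|_1+q$, so the target loses this voter iff $x\ge0$ and $\|x\|_1=q$.

For each test $(w,b)$, create a voter at $v=(1+b,1,w)$. Whenever $x\ge0$ and $\|x\|_1=q$,
$$\|v-c_2\|_1=\|v\|_1+q-2b,\qquad\|v-x\|_1=\|v\|_1+q-2\sum_\ell\min\{x_\ell,v_\ell\}.$$
This voter is therefore lost iff $\sum_\ell\min\{x_\ell,v_\ell\}\le b$. For the test of type 4, this says that both auxiliary coordinates are zero. Given that, each other test voter is lost iff the matrix part of $x$ passes her test.

So far there are $2q+4$ voters. Add $2q+3$ voters at the origin, who are never lost because $\|c_2\|_1=q+2$. Initially everyone strictly prefers $c_1$, since $q-2b>0$. The target loses the election iff it loses all of the first $2q+4$ voters, which is possible iff the given instance has a solution. The reduction takes polynomial time and uses $4q+7$ voters, proving both claims. ∎

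### A.3 Proof of Theorem 3

Define the *cost* of a triple $(0,b,b')$ as $\min_t\big(|t|^3+|t-b|^3+|t-b'|^3\big)$. Suppose $b,b'>0$ and $\frac12\le b'/b\le2$. Then $t=b+b'-\sqrt{2bb'}$ lies in $[0,\min\{b,b'\}]$ and satisfies $t^2=(b-t)^2+(b'-t)^2$. By convexity it is the minimizer, and substitution gives the cost
$$3bb'(b+b')-4bb'\sqrt{2bb'}.$$
In particular, $(0,1,2)$ costs $2$. Scaling a triple by $\lambda>0$ multiplies its cost by $\lambda^3$.

Any nonnegative integer can be written as a sum of positive integer cubes in polynomial time. Indeed, subtracting the largest possible cube removes at least an eighth of what remains.

For each $a_i$, choose $e$ with $4^e\le a_i<4^{e+1}$. The triple $(0,\,2\cdot4^e,\,a_i)$ costs $K_i-q_i\sqrt{a_i}$ for positive even integers $K_i,q_i$. Let $P=\prod_iq_i$. Write $P/q_i$ as a sum of cubes $\lambda^3$, and take one copy of this triple scaled by each such $\lambda$. The total cost over all $i$ is $K-P\sum_i\sqrt{a_i}$, where $K$ is even.

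Put $M=K-PT$ and $\epsilon=|M|+2$, so that $\epsilon^3-M$ is positive and even. Add scaled copies of $(0,1,2)$ of total cost $\epsilon^3-M$. The cost of all triples is now
$$\Gamma=\epsilon^3+P\Big(T-\sum_i\sqrt{a_i}\Big).$$

For each triple, create three issues on which points $u_0,u_1,u_2$ take its three cyclic shifts. Every $x$ satisfies $\sum_j\|x-u_j\|^3\ge3\Gamma$. The point that takes each triple's minimizer on all three of its issues has $\|x-u_j\|^3=\Gamma$ for each $j$. Hence the closed balls of radius $\epsilon$ about $u_0,u_1,u_2$ have a common point iff $\Gamma\le\epsilon^3$, that is, iff $\sum_i\sqrt{a_i}\ge T$.

The three points have a common pairwise distance $D$, and $D^3$ is an integer. If $D\le\epsilon$ the answer is yes, and if $D>2\epsilon$ it is no. In these cases, output a fixed instance with that answer.

Otherwise, write $8\epsilon^3-D^3$ as a sum of cubes $\lambda^3$, and add one issue for each $\lambda$, on which all $u_j$ are zero. Let $c_2$ equal $(u_1+u_2)/2$ on the old issues and $\lambda/2$ on the new ones. Then $\|c_2-u_1\|=\|c_2-u_2\|=\epsilon$.

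Take $c_1=u_0$, budget $\epsilon$, and voters at $u_1,u_2,c_2,c_2$. Since $D>\epsilon$, all four initially strictly prefer $c_2$. The last two are won only by $x=c_2$, which also wins the first two. Thus $x$ obtains the two votes it needs iff it is within $\epsilon$ of both $u_1$ and $u_2$. Such a point exists within budget iff the three balls have a common point. ∎

### A.4 Proof of Lemma 4

Since $p\ge2$, the function $g$ is twice continuously differentiable, with $g''(t)=p(p-1)|t|^{p-2}$.

(i) For $|t|\le3$,
$$|Q_v'(t)|=|g'(t-v)-g'(-v)|\le3p(p-1)(3+|v|)^{p-2}\le C\omega(v).$$

(ii) By Taylor's formula, the left side of the claimed inequality equals
$$p(p-1)\gamma^2\int_0^1(1-\theta)\,|t-v+\theta h|^{p-2}\,d\theta.$$
If $|v|\ge3$, then $|t-v+\theta h|\ge|v|-2\ge(1+|v|)/4$ for all $\theta\in[0,1]$. If $|v|<3$, then $|t-v+\theta h|\ge\gamma/8$ for all $\theta$ outside an interval of length $\frac14$.

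In both cases, $|t-v+\theta h|\ge\gamma(1+|v|)/32$ on a subset of $[0,\frac12]$ of measure at least $\frac14$. The expression is therefore at least
$$2\gamma^2\cdot\tfrac14\cdot\tfrac12\cdot(\gamma/32)^{p-2}\,\omega(v)\ \ge\ (\gamma/32)^p\,\omega(v).$$
∎
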